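# A SHORT PROOF THAT SLATER'S QUALIFICATION IMPLIES THE FARKAS–MINKOWSKI QUALIFICATION FOR BOUNDED FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

López and Vercher proved that the subgradient linearization of a convex semi-infinite program in $\mathbb R^n$ is a Farkas–Minkowski system, provided that the feasible set is bounded and Slater's qualification holds (compact index set, continuous constraints, a strictly feasible point). This note derives their theorem from a single separation of a point from a compact convex set. The proof needs no subdifferential calculus, no Farkas lemma and no closedness criterion for cones. It constructs the multipliers directly, and uses only upper semicontinuity in the index. Lagrangian regularity and the existence of saddlepoints at optimal solutions follow under Slater's qualification, for bounded or unbounded feasible sets.

*Key words:* Semi-Infinite Programming, Convex Functions, Slater's Qualification, Farkas–Minkowski Systems, Polar Sets, Lagrangian Saddlepoints.

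## 1. Introduction

Consider the convex Semi-Infinite Programming problem (SIP)

$$\begin{aligned}&\text{Inf}\quad \psi(x)\\ &\text{s.t.}\quad f_t(x)\le 0,\ t\in T,\end{aligned}\tag{P}$$

where $\psi$ and the $f_t$ are finite convex functions on $\mathbb R^n$. Its feasible set $S$ is also the solution set of the linear system

$$\{\,u'x\le u'y-f_t(y),\quad (t,y)\in T\times\mathbb R^n,\ u\in\partial f_t(y)\,\}.\tag{1}$$

The Farkas–Minkowski (F–M) qualification asks that each linear inequality valid on $S$ follow from finitely many inequalities of (1).

The main result of López and Vercher [9, Theorem 4.5] is that Slater's qualification implies the F–M qualification when $S$ is bounded. Their proof first linearizes the function $f:=\max_t f_t$ along the boundary of $S$, using a representation lemma from [6]. It then shows that the resulting system is canonically closed, and applies the condition of Duffin and Karlovitz [4] together with the closed-cone characterization of F–M systems. Finally, it returns from $f$ to the $f_t$ through the formula for the subdifferential of a supremum [7, 12].

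A shorter derivation is available from the local theory, for which see [9, Section 3], [5] and [8]. One maximizes the given linear function over $S$ and expresses the normal cone at the maximizer through active subgradients. The work is then transferred to that expression, whose usual proof combines the supremum formula with a description of the normal cone to a level set. Extensions of the supremum formula can be found in [2], and F–M conditions in locally convex spaces in [3].

The proof given here needs none of these results. We place the Slater point at the origin and write the inequalities of (1) that come from active constraints in the form $v'x\le1$. The vectors $v$ form a compact set, and every ray from the origin leaves $S$ at a point where one of these inequalities is tight. One separation then shows that every valid inequality $a'x\le 1$ is a convex combination of them.

The ingredients have precedents. Following a ray from an interior point to the boundary, and linearizing an active constraint there, is the basic step of Veinott's supporting hyperplane method [13]. Serrano, Schwarz and Gleixner [11] relate this step, for finitely many constraints, to the gauge of $S$ and to the normalization $v'x\le1$. The same ray argument, applied to all supporting functionals of a convex set, appears in Basu, Cornuéjols and Zambelli [1, Lemma 4]. Our separation step is that of the classical bipolar theorem, and a compact family of boundary inequalities is already central in [9]. The contribution of this note is to combine these ideas so that the theorem is proved directly for the individual constraints $f_t$.

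Section 2 fixes the notation and states the three elementary facts on which the proof rests. Section 3 contains the proof. In Section 4 the local results of [9] under Slater's qualification are recovered as corollaries.

## 2. Notation and preliminary results

Throughout, $n\ge1$, $T\ne\emptyset$, and
$$S:=\{x\in\mathbb R^n\mid f_t(x)\le0\text{ for all }t\in T\}.$$
For $C\subset\mathbb R^n$, we write $\langle C\rangle$ for the convex hull, $K(C)$ for the convex cone generated by $C\cup\{0_n\}$, and $C^*:=\{z\mid u'z\le0\text{ for all }u\in C\}$. The norm is Euclidean.

The following facts are standard.

**(A)** A finite convex function on $\mathbb R^n$ is continuous and has a subgradient at every point [10, Corollary 10.1.1 and Theorem 23.4].

**(B)** If $V\subset\mathbb R^n$ is compact, then $\langle V\rangle$ is compact, and each of its points is a convex combination of $n+1$ points of $V$, not necessarily distinct [10, Theorems 17.1 and 17.2].

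**(C)** If $C\subset\mathbb R^n$ is nonempty, compact and convex, and $p\notin C$, then there is a vector $d\neq 0_n$ such that $v'd<p'd$ for all $v\in C$ [10, Corollary 11.4.2].

Every point of $S$ solves (1), by the subgradient inequality. Conversely, if $x$ solves (1), then taking $y=x$ gives $f_t(x)\le0$ for all $t$.

**Definition 2.1.** A linear inequality is a *consequence relation* of a system if it holds at every solution of that system. The convex SIP, with $S\neq\emptyset$, satisfies the *F–M qualification* if every consequence relation of (1) is a consequence relation of a finite subsystem of (1).

**Definition 2.2.** The convex SIP satisfies *Slater's qualification* if

(i) $T\subset\mathbb R^m$ is compact;

(ii) for each $x\in\mathbb R^n$, the function $t\mapsto f_t(x)$ is upper semicontinuous;

(iii) some $x^0\in\mathbb R^n$ satisfies $f_t(x^0)<0$ for all $t\in T$.

In [9], condition (ii) is replaced by the stronger requirement of continuity in $(t,x)$, so the results below cover the setting of that paper. The form used here is customary in the study of supremum functions [2, 7].

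## 3. Global constraint qualification; the main theorem

**Theorem 3.1.** *Suppose that Slater's qualification holds and that $S$ is bounded. Then the F–M qualification holds.*

*More precisely, let $a'x\le\beta$ be valid on $S$, with $a\ne0_n$. Then there are $t_i\in T$, $y_i\in S$, $u_i\in\partial f_{t_i}(y_i)$ and $\lambda_i\ge0$, for $i=0,\dots,n$, such that $f_{t_i}(y_i)=0$ and*

$$a'x-\beta=\sum_{i=0}^n\lambda_i\,u_i'(x-y_i)\qquad\text{for all }x\in\mathbb R^n.\tag{2}$$

**Proof.** It suffices to prove (2). Indeed, the inequalities $u_i'(x-y_i)\le0$ belong to (1), and a valid inequality with $a=0_n$ holds everywhere.

After a translation we may assume that $x^0=0_n$. By (i) and (ii), $f(x):=\max_{t\in T}f_t(x)$ is a well-defined finite convex function, so it is continuous by (A). By (iii), $f(0_n)<0$. Hence $S=\{x\mid f(x)\le0\}$ is compact and has $0_n$ in its interior. It follows that $\beta>0$.

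*Step 1: a compact family of inequalities.* Define

$$\Gamma:=\{(t,y,u)\in T\times S\times\mathbb R^n\mid u'(x-y)\le f_t(x)\text{ for all }x\in\mathbb R^n\}.$$

For $(t,y,u)\in\Gamma$, we make three choices of $x$.

- The choice $x=y$ gives $f_t(y)\geq0$. Since $y\in S$, we get $f_t(y)=0$, and therefore $u\in\partial f_t(y)$.
- The choice $x=0_n$ gives $u'y\ge-f(0_n)>0$. In particular, $u\ne0_n$.
- The choice $x=y+u/\|u\|$ gives $\|u\|\le\max\{f(z+e)\mid z\in S,\ \|e\|\le1\}<\infty$.

Thus $\Gamma$ is bounded. It is closed because, for each fixed $x$, the function $f_t(x)-u'(x-y)$ is upper semicontinuous in $(t,y,u)$. Its continuous image

$$V:=\Big\{\frac{u}{u'y}\ \Big|\ (t,y,u)\in\Gamma\Big\}$$

is therefore compact, and so is $\langle V\rangle$, by (B).

*Step 2: for every $d\ne0_n$ there are $s>0$ and $v\in V$ such that $y:=sd\in S$ and $v'y=1$.* The continuous function $s\mapsto f(sd)$ is negative at $0$. It is positive for large $s$, because $S$ is bounded. So $f(y)=0$ for some $y=sd$ with $s>0$. Choose $t$ with $f_t(y)=0$ and, by (A), choose $u\in\partial f_t(y)$. Then $(t,y,u)\in\Gamma$, and $v:=u/(u'y)$ is as required. In particular, $V\ne\emptyset$.

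*Step 3: separation.* Suppose that $a/\beta\notin\langle V\rangle$. By (C), some $d\ne0_n$ satisfies $v'd<a'd/\beta$ for all $v\in V$. The points $y\in S$ and $v\in V$ that Step 2 provides for this $d$ then give
$$1=v'y<a'y/\beta\le1,$$
a contradiction. Hence, by (B),
$$\frac a\beta=\sum_{i=0}^n\alpha_i\frac{u_i}{u_i'y_i},\qquad (t_i,y_i,u_i)\in\Gamma,\quad\alpha_i\ge0,\quad\sum_{i=0}^n\alpha_i=1.$$
With $\lambda_i:=\beta\alpha_i/(u_i'y_i)$, we have $\sum_i\lambda_iu_i=a$ and $\sum_i\lambda_iu_i'y_i=\beta$. This is (2). ∎

**Remark.** The F–M property is often expressed as the closedness of the convex cone generated by $(0_n,1)$ and the coefficient vectors $(u,\,u'y-f_t(y))$ of (1). This form is also immediate. By (2), that cone equals $\{(a,\beta)\mid a'x\le\beta\text{ for all }x\in S\}$, which is an intersection of closed half-spaces.

The boundedness of $S$ cannot be omitted from Theorem 3.1.

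**Example.** Let $n=2$, $T:=[0,1]$, and $f_t(x):=e^{x_1}-x_2$ for all $t$. Slater's qualification holds with $x^0=(0,2)'$, and $-x_2\le0$ is valid on $S$. System (1) consists of the inequalities
$$e^r(x_1-r+1)\le x_2,\qquad r\in\mathbb R.$$
Any finitely many of them hold at $(x_1,-1)'$ when $x_1$ is sufficiently negative. So the F–M qualification fails.

## 4. Lagrangian regularity and saddlepoints

In this section $S$ may be unbounded. For $\bar x\in S$, let

$$T(\bar x):=\{t\in T\mid f_t(\bar x)=0\},\qquad B(\bar x):=\bigcup_{t\in T(\bar x)}\partial f_t(\bar x).$$

Let $N(\bar x):=(S-\bar x)^*$ be the normal cone to $S$ at $\bar x$. The cone of tangents is $T(S,\bar x)=\operatorname{cl}K(S-\bar x)=N(\bar x)^*$.

Following [9], the point $\bar x$ is *Lagrangian regular* if $K(B(\bar x))$ is closed and $B(\bar x)^*\subset T(S,\bar x)$. When $T(\bar x)=\emptyset$, this means that $T(S,\bar x)=\mathbb R^n$.

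The next result recovers [9, Theorem 3.8]. The device of adding a ball constraint is taken from the end of that paper.

**Corollary 4.1.** *Under Slater's qualification, $N(\bar x)=K(B(\bar x))$ for every $\bar x\in S$. In particular, every feasible point is Lagrangian regular.*

**Proof.** The subgradient inequality gives $K(B(\bar x))\subset N(\bar x)$.

Conversely, let $0_n\ne a\in N(\bar x)$. Adjoin to $T$ an isolated index carrying the constraint $\|x-\bar x\|^2-\rho^2\le0$, where $\rho>\|x^0-\bar x\|$. Theorem 3.1 applies to the enlarged system and the inequality $a'x\le a'\bar x$. Discard the terms of (2) with $\lambda_i=0$ and set $x=\bar x$. We obtain
$$0=\sum_i\lambda_i\,u_i'(\bar x-y_i),\qquad\text{where}\quad u_i'(\bar x-y_i)\le f_{t_i}(\bar x)\le0.$$
Hence $u_i'(\bar x-y_i)=f_{t_i}(\bar x)=0$ for each $i$. The added constraint is inactive at $\bar x$, so $t_i\in T(\bar x)$. Moreover,
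$$u_i'(x-\bar x)=u_i'(x-y_i)\le f_{t_i}(x)\qquad\text{for all }x,$$
so $u_i\in\partial f_{t_i}(\bar x)$. Thus $a=\sum_i\lambda_iu_i\in K(B(\bar x))$.

Finally, $N(\bar x)$ is closed, and $B(\bar x)^*=N(\bar x)^*=T(S,\bar x)$. ∎

Let $\mathbb R_+^{(T)}$ be the set of finitely supported nonnegative functions on $T$. For $\lambda\in\mathbb R_+^{(T)}$, put $\Psi(x,\lambda):=\psi(x)+\sum_t\lambda_tf_t(x)$.

**Corollary 4.2.** *Under Slater's qualification, for every optimal solution $\bar x$ of* (P) *there is $\bar\lambda\in\mathbb R_+^{(T)}$ such that $(\bar x,\bar\lambda)$ is a saddlepoint of $\Psi$.*

**Proof.** If a finite convex function $\psi$ attains its minimum over a convex set at $\bar x$, then it has a subgradient $\bar u$ at $\bar x$ such that $-\bar u$ is normal to the set there [10, Theorem 27.4]. By Corollary 4.1, $-\bar u$ is a finite sum $\sum_i\lambda_iu_i$, with $\lambda_i\ge0$, $t_i\in T(\bar x)$ and $u_i\in\partial f_{t_i}(\bar x)$. Put $\bar\lambda_t:=\sum_{i:\,t_i=t}\lambda_i$. For all $x\in\mathbb R^n$ and $\lambda\in\mathbb R_+^{(T)}$,
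$$\Psi(x,\bar\lambda)\ge\psi(\bar x)+\Big(\bar u+\sum_i\lambda_iu_i\Big)'(x-\bar x)=\psi(\bar x)=\Psi(\bar x,\bar\lambda)\ge\Psi(\bar x,\lambda).\qquad∎$$
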